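# Self-Whitening Bias: Sharp Population Thresholds for Nested Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested Slice Sampling (NSS) draws its slice directions from the covariance of the live points, and starts each chain at one of those same points. We determine what this double use costs. For a Gaussian likelihood in dimension $d$, with $m$ live points and information $H\asymp d$, we prove that the log-evidence is overestimated by $bHd/m$ to leading order, with an explicit constant $b>0$. Its fluctuations still have the usual size $\sqrt{H/m}$. With the default of $d$ slice steps per replacement, the estimate is therefore consistent if and only if $m\gg d^2$, and its error bar is valid if and only if $m\gg d^3$. This holds even though far fewer points suffice to learn the covariance accurately. Between the two thresholds, validity is restored at a sharp mutation length of $\frac d4\ln(d^3/m)$ steps. Taking an equally noisy covariance from an independent run removes the leading bias. The analysis covers the full interacting population, with adaptive thresholds, duplicated parents and finite chains.

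## 1 Introduction

Bayesian model comparison rests on the evidence
$$Z=\int \mathcal L(x)\,\Pi(x)\,dx,$$
where $\mathcal L$ is a likelihood and $\Pi$ a prior on $\mathbb R^d$. Nested Sampling (Skilling, 2006) estimates $Z$ by pushing $m$ live points through rising likelihood constraints. A single run also supplies an error bar for $\ln Z$, of size about $\sqrt{H/m}$, where $H$ is the information gained from prior to posterior.

In high dimension, new live points come from short Markov chains. PolyChord (Handley et al., 2015) uses slice sampling in coordinates whitened by the live points. Yallup, Kroupa and Handley (2026) developed this approach into NSS, which replaces a whole batch of points at once by Hit-and-Run Slice Sampling. They analyse the cost of a step on ellipsoidal level sets, and use that analysis to motivate whitening.

We ask how many live points are needed before this whitening is harmless. Covariance estimation suggests slightly more than $d$. The answer, on the same ellipsoidal model, is $d^3$. Our contributions are:

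1. We prove an expansion of $\ln\widehat Z-\ln Z$ for NSS as $d$ and $m$ grow together. It consists of an explicit positive bias and a Gaussian fluctuation (Section 3.2).
2. We deduce sharp thresholds for the population size and for the mutation length (Section 3.2).
3. We show that the leading bias disappears when the metric comes from an independent run of the same size (Section 3.3).

All proofs are in Appendix A.

## 2 Background and Theoretical Framework

### 2.1 Nested Sampling

Let the *level* $T(x)$ be minus the logarithm of the prior mass of $\{\mathcal L>\mathcal L(x)\}$. For an exact draw from the prior restricted to $\{T>t\}$, the *depth* $T-t$ is a standard exponential variable. Nested Sampling uses this fact to assign nominal levels to the points it discards. If new points are systematically too deep, the true levels run ahead of the nominal ones and $Z$ is overestimated.

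Chopin and Robert (2010) proved a central limit theorem under exact constrained sampling. Salomone et al. (2018) obtained consistency with Markov moves for a Sequential Monte Carlo (SMC) version of the method. They also recommend fixing tuning parameters in a pilot run, which is the remedy we analyse in Section 3.3.

### 2.2 Constrained sampling with a learned metric

Hit-and-run (Smith, 1984) moves to a uniform point of a random chord through the current position. For a flat prior and a convex constraint, stepping-out and shrinkage (Neal, 2003) implement this move exactly, whatever the slice width. Any fixed law of directions preserves the uniform distribution. That guarantee is lost when the law depends on the starting point.

The closest earlier work is the numerical study of Buchner (2022). He noted that whitening by the live points breaks detailed balance. He found that whitened hit-and-run fails a shrinkage test in high dimension, and suspected the repeated estimation of the covariance. Huijser et al. (2015) describe a related failure of affine-invariant ensemble samplers. For a region-based rejection sampler, Buchner (2026) bounds the volume bias under heuristic approximations. We know of no earlier result giving the sign, order or constant of the whitening bias.

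### 2.3 Adaptive particle methods

Beskos et al. (2016) showed, for a broad class of SMC methods, that tuning the kernels on the particles leaves the asymptotic variance unchanged. Cérou and Guyader (2016) showed the same for adaptive levels. Both results hold the dimension fixed. The high-dimensional analysis of Beskos et al. (2014) uses kernels chosen in advance.

Our result is compatible with this theory, since a bias of order $1/m$ is invisible in a fixed-dimensional central limit theorem. Here its coefficient grows like $d^2$.

## 3 Algorithm and results

### 3.1 Nested Slice Sampling on ellipsoids

**Model.** The prior is uniform on the unit ball, so that $T(x)=-d\ln|x|$, and
$$\mathcal L(x)=\exp\!\big(-\tfrac d2e^{2H/d}|x|^2\big)=\exp\!\big(-\tfrac d2e^{-2(T(x)-H)/d}\big).$$
The posterior density of $T$ peaks at $H$, which equals the information up to $O(\ln d)$. The algorithm is affine equivariant. The results therefore hold for every Gaussian likelihood, however ill-conditioned, with a prior uniform inside one of its contours.

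**Algorithm.** The population $\mathcal P_0$ consists of $m$ independent prior draws, and $T_0=0$. Iteration $n\ge1$ has four steps.

1. Let $S_n$ be the empirical covariance of $\mathcal P_{n-1}$, scaled to have trace $d$.
2. Delete the $k$ points of lowest level. Let $T_n$ be the highest deleted level.
3. Choose $k$ parents independently and uniformly among the survivors. From each, run $p$ hit-and-run steps in $\{T>T_n\}$ with directions drawn from $\mathcal N(0,S_n)$.
4. Let $\mathcal P_n$ consist of the survivors and the $k$ endpoints.

**Evidence bookkeeping.** Batches are unrolled as in NSS. The $i$-th deleted point, in order of level, receives the nominal level $y_i=\sum_{l\le i}1/m_l$, where $m_l$ cycles through $m,m-1,\dots,m-k+1$. Writing $\mathcal L_i$ for its likelihood,
$$\widehat Z=\sum_i\mathcal L_i\,(e^{-y_{i-1}}-e^{-y_i}).$$

**Regime.** Put
$$\alpha=\frac km,\qquad \beta=1-\alpha,\qquad a=\ln\frac1\beta,\qquad \rho=e^{-2p/d},\qquad\lambda=\beta+\alpha\rho .$$
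We run $n_{\max}=\lceil 2H/a\rceil$ iterations, well past the posterior bulk. For a fixed $\epsilon\in(0,\frac12)$, we let $d\to\infty$ with
$$d^{1+\epsilon}\le m\le d^4,\qquad \epsilon\le\alpha\le1-\epsilon,\qquad \epsilon d\le p\le d\ln d,\qquad \epsilon d\le H\le d/\epsilon. \tag{1}$$

### 3.2 The bias law

**Main result.** Define
$$b=\rho\left(1+\frac{\lambda^2-\beta^2}{\beta(1-\lambda^2)}\right),\qquad \sigma^2=\frac{\alpha}{\beta a}\cdot\frac Hm .$$
Here $\sigma$ is the usual geometric error bar: $\sigma^2$ is asymptotic to $\sum_l m_l^{-2}$ over the first $H/a$ batches. Theorem 1 shows that
$$\boxed{\ \ln\widehat Z-\ln Z=(1+o_P(1))\,b\,\frac{Hd}{m}+\sigma\,\mathcal N_d+R_d\ }\tag{2}$$
where $\mathcal N_d$ converges in law to $\mathcal N(0,1)$, and $|R_d|\le(\ln d)^CH(d/m)^{3/2}$ with probability tending to one. As $\alpha\to0$, the constant $b$ tends to $1/(e^{2p/d}-1)$.

**Population thresholds.** Suppose that $p/d$ is bounded, as in the default $p=d$. Corollary 1 gives
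$$\widehat Z/Z\to1\text{ in probability}\iff m/d^2\to\infty,$$
$$(\ln\widehat Z-\ln Z)/\sigma\to\mathcal N(0,1)\text{ in law}\iff m/d^3\to\infty .$$
If $m/d^3\to0$, an interval of any fixed number of error bars misses $\ln Z$ with probability tending to one.

**Mutation length.** For $d^{2+\epsilon}\le m\le d^{3-\epsilon}$, the error bar is valid if and only if
$$\frac pd-\frac14\ln\frac{d^3}{m}\to+\infty .$$
No constant multiple of $d$ steps is enough in this range.

**Mechanism.** The following informal picture guides the proof. In units of the current radius, a chain's depth equilibrates within a few steps to an exponential law of mean about $x^\top S_nx$. For a point independent of $S_n$, this quantity averages to one. A parent has contributed to $S_n$, which raises the average by $d/m$. Its living relatives raise it further, giving the second term in $b$. The chain forgets its starting direction slowly, so a fraction $\rho$ of the excess remains after $p$ steps. Each nominal unit of compression is then really $1+bd/m$ units.

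### 3.3 An independent metric

In the *pilot variant*, iteration $n$ uses the matrix $S_n$ from an independent run with the same parameters. Theorem 1 shows that (2) then holds with $b$ replaced by $0$. In particular, the error bar is valid once $m\ge d^{2+\epsilon}$, even with $p=d$. The metrics have the same distribution in the two variants, so the leading bias is caused by their dependence on the parents.

**Remarks on assumptions.** We use the full covariance without regularisation and place no caps on the slice loops. The restriction $m\le d^4$ is technical and lies beyond both thresholds. The exponent $2$ for the pilot variant is only shown to be sufficient.

## 4 Size of the effect

The table evaluates the leading term of (2) for $d=100$ and $H=200$, at the NSS defaults $m=1000$ and $k=100$. The error bar is $\sigma=0.46$.

| $p/d$ | $b$ | $bHd/m$ | bias in error bars |
|---|---|---|---|
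| $1/2$ | 0.593 | 11.9 | 26 |
| $1$ | 0.158 | 3.15 | 6.9 |
| $2$ | 0.0187 | 0.37 | 0.8 |
| $3$ | 0.0025 | 0.05 | 0.1 |

These are values of an asymptotic formula. We have run no simulations, and the theorem gives no useful bound on the remainder at this size. The values do support the choice $p=3d$ that Yallup et al. make for their problems of dimension near 100.

## 5 Discussion

With the exact metric, $O(\ln^2d)$ steps already reproduce the ideal depth law up to a negligible error (Lemma 2 with $\Delta=0$). Estimating the metric couples the depth, which mixes quickly, to the direction, which mixes slowly.

The perturbed depth law is still exponential to first order (Lemma 5). By memorylessness, new points and survivors then look alike. This suggests that insertion-rank diagnostics (Fowlie et al., 2020) have little power against the bias, although we do not prove it. By contrast, the bias changes with $p$, so comparing two mutation lengths is a natural check.

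The regime $m\asymp d$, which contains the 100-dimensional experiment of Buchner (2022), remains open. So do non-ellipsoidal contours and regularised metrics.

## 6 Conclusion

Whitening by the live points inflates the NSS log-evidence by $bHd/m$ on Gaussian problems. With a number of slice steps proportional to $d$, consistency needs $m\gg d^2$ and a valid error bar needs $m\gg d^3$. For $m\ge d^{2+\epsilon}$, validity is restored by a logarithmic increase in chain length or by an independent metric.

## Appendix A: Proof of the bias law

Section A.1 fixes notation and bounds sampling errors. Section A.2 finds the law of one new point by coupling its chain to an isotropic one. Section A.3 controls the population over the whole run and computes $b$. Section A.4 passes to the evidence.

We use standard scalar concentration, symmetrisation and contraction inequalities (Boucheron et al., 2013), the matrix Bernstein and Chernoff inequalities (Tropp, 2012), and the martingale central limit theorem (Hall and Heyde, 1980).

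### A.1 Technical preliminaries

Assume (1) and take $d$ large. Constants depend only on $\epsilon$. Put $\ell=\ln^2d$, and write $\tilde O(x)$ for a quantity bounded by $\ell^Cx$. Matrix errors are measured in the operator norm $\|\cdot\|$. The Hilbert–Schmidt product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\rm HS}$, and $M^\circ$ is the traceless part of $M$.

A quantity is *negligible* if it is smaller than every power of $1/d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We intersect polynomially many such events freely, and ignore their complements in expectations of polynomially bounded variables. Azuma's inequality applies to polynomially bounded increments that obey a bound w.o.p., because truncation changes their conditional means negligibly in $L^1$.

Set
$$\gamma=\frac dm,\quad \delta=\ell^3\sqrt\gamma,\quad h=\gamma+\frac1{\sqrt m},\quad \kappa=\frac1m+\frac1{d^2},\quad q=e^{-\epsilon/4}.$$
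We repeatedly use the following consequences of (1):
$$\delta^2,\ \frac{\delta}{\sqrt d},\ \frac1{d^2},\ \delta\sqrt{d\kappa}=\tilde O(h),\qquad \tilde O(h)=o(\sqrt\gamma),\qquad \tilde O(\delta)=o(1).$$

For $x$ in the unit ball, define
$$Y(x)=d\,xx^\top-|x|^2I,\qquad f_v(x)=\big(\sqrt d\,|v\cdot x|-K\big)_+,$$
where $K=\tilde O(1)$ is fixed in Lemma 4 and satisfies $K\ge\ell$. For a finite measure $\nu$ on the ball, let $\nu^z$ be its restriction to $\{T>z\}$, and put
$$\Psi_1(\nu)=\sqrt d\,|\nu(x)|,\qquad \Psi_2(\nu)=\sup_Q\nu\big((x^\top Qx)^2\big),\qquad \Psi_3(\nu)=\sup_{|v|\le1}\nu(f_v^2).$$
Here $Q$ ranges over traceless symmetric matrices with $\|Q\|_{\rm HS}\le1$. Let $\Psi_3^+$ be $\Psi_3$ with the supremum extended to $|v|\le1/q$. These functionals are subadditive and positively homogeneous in $\nu$.

**Lemma 1 (Sampling errors).** *Let $\nu$ be a law on the ball under which $T$ has no atoms and $d\,\nu(xx^\top)\preceq3I$. Let $\hat\nu$ be the empirical law of $k$ or $m$ independent draws. Put*
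$$W(z)=(\hat\nu^z-\nu^z)(1),\qquad N(z)=(\hat\nu^z-\nu^z)(Y).$$
*W.o.p. the following hold for all $0\le z\le z'$, with $P=(\nu^z-\nu^{z'})(1)$ and $P'=\|(\nu^z-\nu^{z'})(Y)\|$:*
$$W(z)=\tilde O(m^{-1/2}),\qquad W(z)-W(z')=\tilde O\big(\sqrt{P/m}+1/m\big),$$
$$\|N(z)\|\le\ell\sqrt\gamma,\qquad N(z)-N(z')=\tilde O\big(\sqrt{\gamma(P+P')}+\gamma\big),$$
$$\Psi_1(\hat\nu^z)\le\Psi_1(\nu^z)+\tilde O(\delta),\qquad \Psi_3^+(\hat\nu^z)\le\Psi_3^+(\nu^z)+\tilde O(\delta),$$
$$\Psi_2(\hat\nu^z)\le(1+1/\ell)\Psi_2(\nu^z)+\tilde O(1/m).$$

*Proof.* Split the range of $T$ into $m$ intervals of mass $1/m$. W.o.p. each contains at most $\ell$ draws. Moving $z$ to an endpoint changes $W$ and $\Psi_2$ by $O(\ell/m)$, and the other quantities by $O(\ell\gamma)$. By a union bound it suffices to treat fixed $z,z'$.

The bounds on $W$ and $N$ follow from the scalar and matrix Bernstein inequalities. Indeed, $\|Y\|\le d$ and $Y^2\preceq d^2xx^\top+I$. The matrix variance of one draw is thus at most $4d$ for $N(z)$, and at most $2d(P+P')$ for the increment.

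The bound on $\Psi_1$ follows from the bounded differences inequality. The functional $\Psi_2$ is the top eigenvalue of the mean of $(Y/d)\otimes(Y/d)$, a positive operator of norm at most one. Its bound follows from the matrix Chernoff inequality.

For $\Psi_3^+$, write $f_v^2=y^2-\chi(y)$ with $y=\sqrt d\,v\cdot x$. Here $\chi$ is $2K$-Lipschitz and $\chi(0)=0$. Matrix Bernstein controls the $y^2$ term uniformly in $v$. Symmetrisation and contraction bound the expected supremum for the $\chi$ term by $O(K\sqrt\gamma)$. One draw changes that supremum by $O(K\sqrt d/m)$, so bounded differences completes the proof. ∎

### A.2 A single mutation chain

Call a pair $(S,\mu)$ *admissible* if:

- $S=I+\Delta$, with $\operatorname{tr}\Delta=0$ and $\|\Delta\|\le\delta$;
- $\mu$ is a law on $\{0\le1-|x|^2\le2\ell/d\}$, and $A=\mu(Y)$ satisfies $\|A\|\le\delta$.

Throughout this section $(S,\mu)$ is admissible, $x_0\sim\mu$, and $x_0,\dots,x_p$ is hit-and-run in the unit ball with directions from $\mathcal N(0,S)$.

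**Construction.** Take independent variables $c_j\ge0$ with $c_j^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$, and $U_j\sim\mathrm{Uniform}(0,1)$. Given $x_j$, let $e_j=S^{1/2}x_j/|S^{1/2}x_j|$, and draw $w_j$ uniformly from the unit sphere of $e_j^\perp$. Put $\bar c_j=(1-c_j^2)^{1/2}$ and
$$\vartheta_j=c_je_j+\bar c_jw_j,\quad \xi_j=\frac{x_j^\top\Delta x_j}{|x_j|^2},\quad \eta_j=\vartheta_j^\top\Delta\vartheta_j,\quad \theta_j=\frac{S^{1/2}\vartheta_j}{\sqrt{1+\eta_j}}.$$
Up to sign, $\vartheta_j$ is uniform on the sphere and independent of the past. So the unit vector $\theta_j$ spans a line with the required law. Also $|\xi_j|,|\eta_j|\le\delta$.

Let $s_j=1-|x_j|^2$, and let $r_j=s_j+(x_j\cdot\theta_j)^2$ be the squared half-length of the chord. With an independent fair sign,
$$x_{j+1}=x_j-(x_j\cdot\theta_j)\theta_j\pm U_j\sqrt{r_j}\,\theta_j .$$
Writing $B_j=1-U_j^2$, we obtain
$$r_j=\tau_j+(1-\tau_j)s_j,\qquad s_{j+1}=B_jr_j,\qquad \tau_j=c_j^2\,\frac{1+\xi_j}{1+\eta_j}. \tag{3}$$

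Define a reference chain $(r_j^0,s_j^0)$ by (3) with $c_j^2$ in place of $\tau_j$, started from an independent $s_0^0\sim\mathrm{Beta}(1,\frac d2)$. It is the radial part of stationary isotropic hit-and-run. Hence $s_j^0\sim\mathrm{Beta}(1,\frac d2)$ and $r_j^0\sim\mathrm{Beta}(\frac32,\frac{d-1}2)$. The logarithms of both variables have densities bounded uniformly in $d$.

Let $\mathcal R$ be the $\sigma$-field generated by $s_0^0$ and all the $c_j,U_j$. It is independent of $x_0$. Put $J=\lceil10\ell\rceil$. Let $\mathcal E\in\mathcal R$ be the event that every product of $J$ consecutive $B_j$ is at most $e^{-3\ell}$ and that, for all $j<p$,
$$e^{-\ell}\le r_j^0\le\frac\ell d,\qquad \Big|\sum_{i\le j}\Big(c_i^2-\frac1d\Big)\Big|\le\frac{\ell^2}{\sqrt d}.$$
This event holds w.o.p., by Markov's inequality with $\mathbb EB_j=\frac23$, Beta tail bounds and Bernstein's inequality. On $\mathcal E$ we also have $c_j^2,s_j^0\le\ell/d$.

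**Lemma 2 (Radial coupling).** *On $\mathcal E$, $r_j\le4\ell/d$ for all $j<p$. For $J\le j<p$, put $g_j=\max_{j-J<i\le j}(|\xi_i|+|\eta_i|)$. There are $\mathcal R$-measurable weights $\pi_i\ge0$, summing to one, such that on $\mathcal E$*
$$\ln\frac{s_{j+1}}{s^0_{j+1}}=\ln\frac{r_j}{r_j^0}=\sum_{j-J<i\le j}\pi_i(\xi_i-\eta_i)+\tilde O\Big(g_j^2+\frac{g_j}d\Big)+O(e^{-2\ell}).$$
*In particular, this logarithm is at most $5\delta$ in absolute value.*

*Proof.* For $j\ge J$, iterating (3) gives
$$r_j=\sum_{j-J<i\le j}\tau_i\prod_{l=i+1}^j(1-\tau_l)B_{l-1}+O(e^{-3\ell}),$$
and likewise for $r_j^0$. Corresponding summands have ratio $1+\xi_i-\eta_i+\tilde O(g_j^2+g_j/d)$. Take $\pi_i$ proportional to the reference summands and use $r_j^0\ge e^{-\ell}$. For $j<J$, iterating back to time zero gives $r_j\le2r_j^0+s_0$. ∎

**Lemma 3 (Conditional moments).** *On $\mathcal E$, for all $j\le p$,*
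$$\mathbb E[Y(x_j)\mid\mathcal R]=e^{-2j/d}A+\tilde O(h),\qquad \sqrt d\,\big|\mathbb E[x_p\mid\mathcal R]\big|\le q\Psi_1(\mu)+\tilde O(h).$$
*In particular, $M_j:=d\,\mathbb E[x_jx_j^\top\mid\mathcal R]\preceq2I$.*

*Proof.* Fix $\mathcal R$ and $x=x_j$, and drop the index $j$. Let $\mathbb E_w$ average over $w$ and the sign. We have
$$\eta=c^2e^\top\Delta e+2c\bar c\,e^\top\Delta w+\bar c^2w^\top\Delta w,\qquad \mathbb E_w\eta=\frac{dc^2-1}{d-1}\,e^\top\Delta e. \tag{4}$$
By concentration on the sphere, $\eta=\tilde O(\delta/\sqrt d)$ w.o.p.

Let $\tilde\eta=\eta/(1+\eta)$, so that $\mathbb E_w\tilde\eta=\tilde O(\delta/d)$. The part of $\tilde\eta$ that is odd in $w$ is $O(c|e^\top\Delta w|)$. Cauchy–Schwarz then gives $|\mathbb E_w[\tilde\eta w]|=O(c\delta/d)$. Since $(x\cdot\theta)\theta=|x|c\sqrt{1+\xi}\,(1-\tilde\eta)S^{1/2}\vartheta$, we get
$$\mathbb E_w[(x\cdot\theta)\theta]=c^2Sx+\tilde O(\delta/d^2). \tag{5}$$
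Thus $\mathbb E[x_{j+1}\mid\mathcal R]=(I-c_j^2S)\,\mathbb E[x_j\mid\mathcal R]+\tilde O(\delta/d^2)$. Iterating proves the claim about the mean.

For the second moment, put $\Lambda=(x\cdot\theta)^2+U^2r=\tilde O(1/d)$. Then
$$\mathbb E_w[x_{j+1}x_{j+1}^\top]=xx^\top-\mathbb E_w[(x\cdot\theta)(\theta x^\top+x\theta^\top)]+\mathbb E_w[\Lambda\theta\theta^\top]. \tag{6}$$
Assume inductively that $\|M_j^\circ\|\le2\delta$, and note that $\operatorname{tr}M_j/d=1-\tilde O(1/d)$. We multiply (6) by $d$, average over $x$ given $\mathcal R$, and take traceless parts.

*The middle term.* Use (5) and the bound $\mathbb E[|v\cdot x|\mid\mathcal R]\le2/\sqrt d$ for unit $v$. The contribution is $-c^2(SM_j+M_jS)+\tilde O(\delta d^{-3/2})$. Its traceless part is
$$-2c^2(M_j^\circ+\Delta)+\tilde O(h/d).$$

*The last term.* Let $\Lambda^*$ be the value of $\Lambda$ obtained by setting $\eta=0$ in (3). It does not depend on $w$, and $\Lambda/(1+\eta)=\Lambda^*(1+O(|\eta|))$. Moreover, $d\,\mathbb E_w\vartheta\vartheta^\top=t_1I+t_2ee^\top$, with $\mathcal R$-measurable coefficients $t_1=1+\tilde O(1/d)$ and $t_2=\tilde O(1)$. Hence
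$$d\,\mathbb E_w[\Lambda\theta\theta^\top]=\Lambda^*t_1S+\Lambda^*t_2\frac{Sxx^\top S}{(1+\xi)|x|^2}+\tilde O(\delta d^{-3/2}). \tag{7}$$
For $j<J$, the average of (7) has traceless part $\tilde O(\delta/d+d^{-2})=\tilde O(h)$. For $j\ge J$, Lemma 2 gives $\Lambda^*=\Lambda^0(1+\tilde O(\delta+1/d))$, where
$$\Lambda^0=c^2+U^2r^0=2c^2+s_j^0-s_{j+1}^0+\tilde O(d^{-2})$$
is $\mathcal R$-measurable. The second summand of (7) then averages to $\Lambda^0t_2SM_jS/d+\tilde O(h/d)$, whose traceless part is $\tilde O(h/d)$. The first summand contributes $\Lambda^0\Delta+\tilde O(h/d)$.

*Conclusion.* The two terms $2c^2\Delta$ cancel. Therefore $\tilde M_j=M_j^\circ+s_j^0\Delta$ satisfies
$$\tilde M_{j+1}=(1-2c_j^2)\tilde M_j+\tilde O\big(h/d+h\mathbf 1_{j<J}\big).$$
It follows that $M_{j+1}^\circ=\prod_{i\le j}(1-2c_i^2)A+\tilde O(h)$, which closes the induction. On $\mathcal E$ the product is $e^{-2(j+1)/d}+\tilde O(d^{-1/2})$, and $\delta/\sqrt d=\tilde O(h)$. ∎

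**Lemma 4 (Memory of the parent).**

1. *For a suitable $C$, w.o.p. $\max_{j<p}(|\xi_j|+|\eta_j|)\le g(x_0):=2|x_0^\top\Delta x_0|+\ell^Ch$.*
2. *If $Q$ is traceless and symmetric with $\|Q\|_{\rm HS}\le1$, then $\mathbb E\big(x_p^\top Qx_p-(1-2/d)^px_0^\top Qx_0\big)^2=\tilde O(\kappa)$.*
3. *One can choose $K=\tilde O(1)$ so that, for each $|v|\le1/q$, there is a deterministic $|v'|\le1$ with $f_v(x_p)\le qf_{v'}(x_0)$ w.o.p.*

*Proof.* Here we do not condition on $\mathcal R$. The matrix $\Theta=\mathbb E\theta\theta^\top$ satisfies $\|d\Theta-I\|\le3\delta$. Write
$$x_{j+1}=x_j+\zeta_j\theta_j=(I-\Theta)x_j+X_j,$$
so that the $X_j$ are martingale differences. By Lemma 2, $\zeta_j=\tilde O(d^{-1/2})$ w.o.p. Hence $y\cdot X_j=\tilde O(|y|/d)$ w.o.p. for any $y$ determined by the past.

For traceless $Q$, concentration of Gaussian quadratic forms gives, w.o.p.,
$$\theta_j^\top Q\theta_j=\tilde O\Big(\frac{|\langle Q,\Delta\rangle|+\|Q\|_{\rm HS}}d\Big)=\tilde O\big(\sqrt\kappa\,\|Q\|_{\rm HS}\big).$$
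Therefore, w.o.p.,
$$x_{j+1}^\top Qx_{j+1}=\Big(1-\frac2d\Big)x_j^\top Qx_j+2\,Qx_j\cdot X_j+\tilde O\Big(\frac{\delta|Qx_j|+\sqrt\kappa\|Q\|_{\rm HS}}d\Big).$$

For part 1, take $Q=\Delta$, so that $|Qx_j|\le\delta$ and $\|Q\|_{\rm HS}\le\delta\sqrt d$. The errors accumulate to $\tilde O(h)$. By Azuma's inequality, the martingale terms accumulate to $\tilde O(\delta/\sqrt d)$. The bound on $\eta_j$ was noted after (4).

For part 2, Lemma 3 gives $\mathbb E|Qx_j|^2\le3/d$. The accumulated martingale term thus has $L^2$ norm $\tilde O(1/d)$. The accumulated error has $L^2$ norm $\tilde O(\delta/\sqrt d+\sqrt\kappa)=\tilde O(\sqrt\kappa)$.

For part 3, take $v'=(I-\Theta)^pv/q$, and note that $\|(I-\Theta)^p\|\le q^2$. Azuma's inequality gives $\sqrt d\,|v\cdot x_p-qv'\cdot x_0|\le(1-q)K$ w.o.p. when $K$ is a large enough power of $\ell$. ∎

**Lemma 5 (Law of a new point).** *Let $\nu$ be the law of $x_p$. Uniformly in $z\ge0$,*
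$$\begin{aligned}\Psi_1(\nu^z)&\le qe^{-z}\Psi_1(\mu)+\tilde O(\delta),\\ \Psi_2(\nu^z)&\le q(e^{-z}+C\delta)\Psi_2(\mu)+\tilde O(\kappa),\\ \Psi_3^+(\nu^z)&\le q(e^{-z}+C\delta)\Psi_3(\mu)+\tilde O(\delta).\end{aligned}\tag{8}$$
*If moreover $\Psi_2(\mu)=\tilde O(\kappa)$ and $\Psi_3(\mu)=\tilde O(\delta)$, then*
$$\nu^z(Y)=e^{-z}\rho A+\tilde O(h), \tag{9}$$
$$\nu^z(1)=e^{-z}\Big(1+z\rho\,\frac{\langle\Delta,A\rangle}d\Big)+\tilde O(h^{3/2}). \tag{10}$$

*Proof.* By continuity we may take $z>0$. Put $s_*=1-e^{-2z/d}$. Then $T(x_p)>z$ means $s_p>s_*$, and $\mathbb P(s_p^0>s_*)=e^{-z}$. Let
$$\phi=\mathbf 1\{s_p>s_*\}-\mathbf 1\{s_p^0>s_*\}.$$

*Proof of (8).* On $\mathcal E$, $\phi$ vanishes unless $|\ln(s_p^0/s_*)|\le5\delta$. This event is $\mathcal R$-measurable, is independent of $x_0$, and has probability $O(\delta)$. The first line now follows from Lemma 3. The second follows from Lemma 4(2) and the inequality $(q|u|+|v|)^2\le qu^2+v^2/(1-q)$. The third follows from Lemma 4(3).

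*Proof of (9).* We have $g=O(\delta)$ everywhere. Also $\mu(g^2)=\tilde O(h^2)$, because $\mu((x^\top\Delta x)^2)\le d\delta^2\Psi_2(\mu)$.

By Lemmas 2 and 4(1), the variable $\Xi=\ln(r_{p-1}/r_{p-1}^0)$ satisfies $|\Xi|\le3g(x_0)$ w.o.p. Outside an event of negligible probability, $\phi$ is therefore supported on an event of conditional probability $O(g(x_0))$ given $x_0$. For unit $v$, Lemma 4(3) gives, up to a negligible term,
$$\big|\mathbb E[v^\top Y(x_p)v\,\phi]\big|\le C\mu\big((K^2+f_{v'}^2)\,g\big)\le\tilde O(h)+C\delta\Psi_3(\mu)=\tilde O(h).$$
So we may replace $s_p$ by $s_p^0$ in the indicator, and Lemma 3 gives (9).

*Proof of (10).* Let $V=\ln(r_{p-1}^0/s_*)$ and $\psi(y)=(1-e^{-y})_+^{1/2}$. Integrating out $U_{p-1}$ gives
$$\nu^z(1)=\mathbb E\psi(V+\Xi),\qquad \mathbb E\psi(V)=(1-s_*)^{d/2}=e^{-z}.$$
Differentiating the second identity in $\ln s_*$ gives
$$\mathbb E\psi'(V)=\tfrac d2(e^{2z/d}-1)e^{-z}=ze^{-z}+O(1/d).$$
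For $0<t\le1$,
$$\int_{\mathbb R}\sup_{|u|\le t}|\psi(y+u)-\psi(y)-u\psi'(y)|\,dy\le Ct^{3/2}.$$
To see this, use $\psi(y)\le\sqrt{y_+}$ on $|y|\le2t$ and $|\psi''(y)|\le Cy^{-3/2}$ for $y>t$.

The variable $V$ has bounded density and is independent of $x_0$. Also $\psi'(V)$ is bounded in $L^{3/2}$, so events of negligible probability remain negligible under this weight. Since $\mu(g^{3/2})=\tilde O(h^{3/2})$, we conclude that
$$\nu^z(1)=e^{-z}+\mathbb E[\mathbf 1_{\mathcal E}\,\Xi\,\psi'(V)]+\tilde O(h^{3/2}).$$

Insert the expansion of $\Xi$ from Lemma 2. Its remainder contributes $\tilde O(h^2+h/d)$. Next, $\xi_i=x_i^\top\Delta x_i+\tilde O(|\xi_i|/d)$. Since $e_i^\top\Delta e_i=O(|\xi_i|+\delta^2)$, equation (4) gives $\mathbb E_w\eta_i=\tilde O((|\xi_i|+\delta^2)/d)$. By Lemma 4(1), these two corrections contribute $\tilde O(h/d)$.

Finally, for $p-J\le i<p$, Lemma 3 gives
$$\mathbb E[x_i^\top\Delta x_i\mid\mathcal R]=\frac{\langle\Delta,M_i^\circ\rangle}d=\rho\,\frac{\langle\Delta,A\rangle}d+\tilde O(\delta h).$$
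The weights $\pi_i$ and $\psi'(V)$ are $\mathcal R$-measurable, and every error listed is $\tilde O(h^{3/2})$. This proves (10). ∎

### A.3 The live population

Let $\mu_n$ be the empirical law of the survivors at iteration $n$, dilated by $e^{T_n/d}$ into the unit ball. Put $A_n=\mu_n(Y)$ and $\Delta_n=S_n-I$. *Generation $n$* consists of the $k$ new points, dilated in the same way. Given the earlier generations, they are independent with a common law $\nu_n$. Let $\hat\nu_n,W_n,N_n$ be as in Lemma 1.

Generation $0$ is $\mathcal P_0$. Its law $\nu_0$ is uniform, and it satisfies (8)–(10) with $A_0=0$ and every $\Psi(\mu_0)$ read as zero. Put $\alpha_0=1$, and $\alpha_n=\alpha$ for $n\ge1$. Finally, let $L=\lceil4\ell/a\rceil$ and
$$G_n=\frac\alpha\beta\sum_{j=1}^LN_{n-j}(ja),\qquad \Gamma_n=G_n-\beta G_{n-1}.$$

**Lemma 6 (Stability).** *There is an event $\Omega$ of overwhelming probability on which the following hold for all $1\le n\le n_{\max}$.*

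1. *The pair $(S_n,\mu_n)$ is admissible, $\Psi_1(\mu_n)$ and $\Psi_3(\mu_n)$ are $\tilde O(\delta)$, and $\Psi_2(\mu_n)=\tilde O(\kappa)$.*
2. *The fraction of $\mathcal P_{n-1}$ above level $T_{n-1}+z$ is $e^{-z}+\tilde O(h)$, uniformly in $z\ge0$. In particular, $T_n-T_{n-1}=a+\tilde O(h)$.*
3. *$\Delta_n=\lambda A_{n-1}+\alpha_{n-1}N_{n-1}(0)+\tilde O(h)$.*
4. *If $n>L+1$, then $A_n=\lambda A_{n-1}+\Gamma_n+\tilde O(h)$.*

*Parts 1, 2 and 4 also hold if the $S_n$ are replaced by deterministic matrices of trace $d$ with $\|S_n-I\|\le\delta$.*

*Proof.* Consider generation $0$ and every generation whose pair $(S_i,\mu_i)$ is admissible. Let $\Omega$ be the event that each of these satisfies the conclusions of Lemma 1 and lies in $\{1-|x|^2\le2\ell/d\}$. By Lemmas 1–3, applied conditionally on the past, $\Omega$ holds w.o.p. We argue deterministically on $\Omega$, by induction on $n$.

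*Levels.* Each earlier point was born at depth less than $2\ell$, and each earlier threshold increment is at least $a/2$. So only the generations in $\mathcal I=\{i\ge0:n-L\le i<n\}$ meet $\mathcal P_{n-1}$. By (10) and Lemma 1, the fraction in part 2 is
$$\sum_{i\in\mathcal I}\alpha_i\,\hat\nu_i^{\,T_{n-1}+z-T_i}(1)=e^{-z}\sum_{i\in\mathcal I}\alpha_ie^{T_i-T_{n-1}}+\tilde O(h).$$
At $z=0$ the fraction is one, so the last sum is $1+\tilde O(h)$. At $z=T_n-T_{n-1}$ the fraction is $\beta$. This proves part 2.

With $z_i=T_n-T_i$, we also have $\sum_{i\in\mathcal I}\alpha_ie^{-z_i}=\beta+\tilde O(h)$ and
$$\beta\mu_n=\sum_{i\in\mathcal I}\alpha_i\,\big(\hat\nu_i^{\,z_i}\text{ dilated by }e^{z_i/d}\big),\qquad e^{z_i/d}=1+\tilde O(1/d). \tag{11}$$

*The functionals $\Psi$.* Combining (11), Lemma 1 and (8) gives
$$\Psi_l(\mu_n)\le(q+o(1))\max_{i<n}\Psi_l(\mu_i)+\mathrm{err}_l,\qquad l=1,2,3,$$
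where $\mathrm{err}_1,\mathrm{err}_3=\tilde O(\delta)$ and $\mathrm{err}_2=\tilde O(\kappa)$. For $l=3$, the dilation is absorbed by $\Psi_3^+$. The constants in $\mathrm{err}_l$ depend only on admissibility, and not on the inductive bounds for the $\Psi_l$. Hence the bounds $\Psi_l\le2\,\mathrm{err}_l/(1-q)$ propagate without loss.

*Admissibility.* By (9) and (11),
$$A_n=\frac1\beta\sum_{i\in\mathcal I}\alpha_i\big(e^{-z_i}\rho A_i+N_i(z_i)\big)+\tilde O(h). \tag{12}$$
Therefore $\|A_n\|\le(\rho+o(1))\delta+O(\ell^2\sqrt\gamma)\le\delta$. The support condition holds because a point's depth decreases as the threshold rises.

After dilation, $\mathcal P_{n-1}$ has empirical law $\beta\mu_{n-1}+\alpha\hat\nu_{n-1}$, or $\hat\nu_0$ if $n=1$. By the bounds on $\Psi_1$, its mean $\bar x$ satisfies $d|\bar x|^2=\tilde O(\delta^2)$. Its covariance has trace $1-\tilde O(1/d)$. So $\Delta_n$ is the mean of $Y$ under this law, up to $\tilde O(h)$, and (9) gives part 3. Since $\lambda$ is bounded away from one, $\|\Delta_n\|\le\delta$. This completes part 1.

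*The recursion.* By part 2, $z_{n-j}=ja+\tilde O(h)$ for $j\le L$. The increment bounds of Lemma 1, together with (9) and (10), yield
$$N_{n-j}(z_{n-j})=N_{n-j}(ja)+\tilde O(h),\qquad W_{n-j}(z_{n-j})=W_{n-j}(ja)+\tilde O(h^{3/2}). \tag{13}$$
For $n>L$, equation (12) becomes
$$A_n=\alpha\rho\sum_{j=1}^L\beta^{j-1}A_{n-j}+G_n+\tilde O(h).$$
Subtract $\beta$ times the same equation at $n-1$. Since $\beta^L$ is negligible, part 4 follows. ∎

From now on, redefine $W_i$ and $N_i$ to be zero whenever part 1 fails at time $i$. That condition is determined by the past, so these variables remain martingale differences. Nothing changes on $\Omega$.

**Lemma 7 (Overlap of metric and parents).** *Let $\iota_n=\langle\Delta_n,A_n\rangle/d$, so that $|\iota_n|\le\delta^2$ on $\Omega$. For $L+\lceil\ell\rceil+3\le n\le n_{\max}$,*
$$\mathbb E\big[\mathbf 1_\Omega\,|\iota_n-\gamma b/\rho|\big]=\gamma\,\tilde O(\delta+d^{-1/2}).$$
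*For deterministic metrics as in Lemma 6, one has instead $\mathbb E[\mathbf 1_\Omega|\iota_n|]=\tilde O(h^{3/2})$.*

*Proof.* Put $[M,M']=\langle M,M'\rangle/(d\gamma)$. Write $\approx$ for equality up to an error whose $L^1$ norm on $\Omega$ is $\tilde O(\delta+d^{-1/2})$. We first claim that, for deterministic $z,z'$ and $i,i'\ge1$,
$$[N_i(z),N_{i'}(z')]\approx\mathbf 1_{i=i'}\,e^{-\max(z,z')}/\alpha. \tag{14}$$

For traceless $Q$ we have $\nu_i(\langle Y,Q\rangle^2)\le d^2\nu_i(|Qx|^2)\le3d\|Q\|_{\rm HS}^2$. Consequently, if $Q$ is determined by the past,
$$\mathbb E\big[\langle N_i(z),Q\rangle^2\mid\text{past}\big]\le3d\,\|Q\|_{\rm HS}^2/k. \tag{15}$$
Since $\|Y\|_{\rm HS}^2=(d^2-d)|x|^4$, we have $\mathbb E\|N_{i'}(z')\|_{\rm HS}^2\le d^2/k$. This proves (14) for $i\ne i'$.

For $i=i'$, expand the product over pairs of centred draws. Terms from distinct draws have mean zero and second moment $O(d^3)$, and different unordered pairs are uncorrelated. Together they contribute $O(d^{3/2}/k)$ in $L^2$. The diagonal terms contribute $\frac{d^2}k\big(e^{-\max(z,z')}+\tilde O(\delta+1/d)\big)$ in conditional mean, with standard deviation $O(d^2k^{-3/2})$. As $d^2/k=d\gamma/\alpha$, the claim follows.

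Summing (14) gives, for $l\ge0$,
$$[G_n,G_{n-l}]\approx\frac{\alpha}{\beta^2}\sum_{j\ge1}\beta^{j+l}=\beta^{l-1}.$$
Therefore, for $n'\le n$,
$$[\Gamma_n,\Gamma_{n'}]\approx\mathbf 1_{n=n'}\frac{1-\beta^2}\beta,\qquad [N_{n-1}(0),\Gamma_{n'}]\approx\mathbf 1_{n=n'} .$$
Lemma 6(4) gives
$$A_n=\sum_{0\le l\le\lceil\ell\rceil}\lambda^l\,\Gamma_{n-l}+\tilde O(h), \tag{16}$$
and similarly for $A_{n-1}$. Pairing an error $\tilde O(h)$ with a matrix of norm $\tilde O(\delta)$ changes $[\cdot,\cdot]$ by $\tilde O(h\delta/\gamma)=\tilde O(\delta+d^{-1/2})$. Lemma 6(3) now yields
$$\frac{\iota_n}\gamma\approx[\lambda A_{n-1}+\alpha N_{n-1}(0),A_n]\approx\frac{\lambda^2(1-\beta^2)}{\beta(1-\lambda^2)}+\alpha=\frac b\rho .$$

For deterministic $\Delta_n$, (15) bounds each $\langle\Delta_n,N_i(ja)\rangle/d$ by $O(\delta/\sqrt m)$ in $L^2$. Then (16) gives $\mathbb E[\mathbf 1_\Omega|\iota_n|]=\tilde O(\delta h)=\tilde O(h^{3/2})$. ∎

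### A.4 The evidence

**Theorem 1 (Bias law).** *Under (1), the algorithm of Section 3.1 satisfies*
$$\ln\widehat Z-\ln Z=(1+o_P(1))\,b\,\frac{Hd}m+\sigma\mathcal N_d+R_d .$$
*Here $\mathcal N_d\to\mathcal N(0,1)$ in law, and $|R_d|\le(\ln d)^CH(d/m)^{3/2}$ with probability tending to one. The pilot variant satisfies the same expansion without the first term.*

*Proof.* For the pilot variant, condition on the pilot run. By Lemma 6, its metrics satisfy $\|\Delta_n\|\le\delta$ w.o.p. We treat both variants together.

*Step 1: the thresholds.* Let $D_n=T_n-na$. On $\Omega$, its increments are $\tilde O(h)$. Take total masses in (11), and use (10) and (13) with $z_{n-j}=ja+D_n-D_{n-j}$. Linearising the exponential gives, for $n>L$,
$$\sum_{j=1}^L\beta^j(D_n-D_{n-j})=a\rho\sum_{j=1}^Lj\beta^j\iota_{n-j}+\sum_{j=1}^LW_{n-j}(ja)+\tilde O(h^{3/2}).$$
Sum this over iterations. All boundary terms are $\tilde O(h)$, and $h\le dh^{3/2}$. Since $\sum_{j\ge1}j\beta^j=\beta/\alpha^2$, we obtain, for every $n\le n_{\max}$,
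$$D_n=a\rho\sum_{i=1}^n\iota_i+\mathcal M_n+\tilde O(dh^{3/2}),\qquad \mathcal M_n=\frac{\alpha^2}\beta\sum_{i=1}^n\sum_{j=1}^LW_i(ja). \tag{17}$$

The process $\mathcal M_n$ is a martingale whose increments are $\tilde O(m^{-1/2})=o(\sigma)$ w.o.p. By (10), the variance of $\sum_{j\le L}\mathbf 1\{T>ja\}$ under $\nu_i$ is $\beta/\alpha^2+o(1)$, as for a geometric variable. So each increment has conditional variance
$$\frac{\alpha^4}{\beta^2k}\Big(\frac\beta{\alpha^2}+o(1)\Big)=(1+o(1))\frac{\alpha}{\beta m}.$$
Let $n_*=\lfloor H/a\rfloor$. The martingale central limit theorem gives $\mathcal M_{n_*}/\sigma\to\mathcal N(0,1)$.

By Lemma 7 and Markov's inequality, the first term of (17) at $n_*$ is $(1+o_P(1))\,bH\gamma$. In the pilot variant it is $\tilde O(dh^{3/2})$ with probability tending to one.

Azuma's inequality and (17) also give, w.o.p. for all $n\le n_{\max}$,
$$|D_n-D_{n_*}|=\tilde O\Big(\gamma|n-n_*|+\sqrt{|n-n_*|/m}+dh^{3/2}\Big). \tag{18}$$

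*Step 2: the quadrature.* Regard $\mathcal L$ as an increasing function of the level. For $y\in(y_{i-1},y_i]$, define $D(y)$ by requiring that the $i$-th deleted point have level $y+D(y)$. Then, exactly,
$$\widehat Z=\int_0^{y_{kn_{\max}}}\mathcal L\big(y+D(y)\big)\,e^{-y}\,dy .$$
Consider the $j$-th deletion of iteration $n+1$. Its nominal level is $na-\ln(1-j/m)+O(\gamma)$. By Lemma 6(2), its true level is $T_n-\ln(1-j/m)+\tilde O(h)$. So $D(y)=D_n+\tilde O(h)$ throughout that batch. In particular, $|D|\le\bar D$ for a deterministic $\bar D=\tilde O(dh)$.

Put $\mathsf w=\ell\sqrt{d(1+\bar D)}=\tilde O(\sqrt d+d\sqrt h)$. Then $\bar D=o(\mathsf w)$ and $\mathsf w=o(d)$. On the window $|y-H|\le\mathsf w$, (18) and the inequality $\gamma\sqrt d\le dh^{3/2}$ give
$$|D(y)-D_{n_*}|\le\tilde O(dh^{3/2})+o(\sigma). \tag{19}$$

The function $\Phi(t)=\mathcal L(t)e^{-t}$ satisfies $Z=\int_0^\infty\Phi$ and
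$$\ln\frac{\Phi(H+t)}{\Phi(H)}=-\frac d2\big(e^{-2t/d}-1\big)-t\le-c\min\Big(\frac{t^2}d,|t|\Big)$$
for an absolute $c>0$. Also $Z\ge\Phi(H)$. Outside the window, the integrand of $\widehat Z$ equals $\Phi(y+D(y))e^{D(y)}$. That region therefore contributes a negligible multiple of $Ze^{-\bar D}$. Similarly, uniformly for $|s|\le\bar D$,
$$\int_{|y-H|\le\mathsf w}\mathcal L(y+s)e^{-y}\,dy=e^sZ\,(1+\text{negligible}).$$
Apply this with $s$ equal to the infimum and the supremum of $D$ on the window. Monotonicity of $\mathcal L$ and (19) give
$$\ln\widehat Z-\ln Z=D_{n_*}+\tilde O(dh^{3/2})+o(\sigma).$$

*Step 3: the remainder.* We have $h^{3/2}\le2(\gamma^{3/2}+m^{-3/4})$ and
$$m^{-3/4}=\big(\gamma^{3/2}\big)^{1/4}\big((dm)^{-1/2}\big)^{3/4}.$$
Since $\sigma\asymp d\,(dm)^{-1/2}$, Young's inequality bounds $\tilde O(dh^{3/2})$ by $\tilde O(H\gamma^{3/2})+o(\sigma)$. Absorbing the $o(\sigma)$ part into $\sigma\mathcal N_d$ completes the proof. ∎

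**Corollary 1 (Sharp thresholds).** *Assume (1). Call the error bar valid if $(\ln\widehat Z-\ln Z)/\sigma\to\mathcal N(0,1)$ in law.*

1. *If $p=O(d)$, then $\widehat Z/Z\to1$ in probability if and only if $m/d^2\to\infty$.*
2. *If $p=O(d)$, the error bar is valid if and only if $m/d^3\to\infty$. If $m/d^3\to0$, the standardised error tends to $+\infty$ in probability.*
3. *If $d^{2+\epsilon}\le m\le d^{3-\epsilon}$, the error bar is valid if and only if $p/d-\frac14\ln(d^3/m)\to+\infty$.*
4. *In the pilot variant, the error bar is valid whenever $m\ge d^{2+\epsilon}$.*

*Proof.* We have $b\asymp\rho$ and $\sigma\asymp\sqrt{d/m}\to0$. Hence
$$b\,\frac{Hd}m\asymp e^{-2p/d}\,\frac{d^2}m,\qquad \frac{bHd/m}\sigma\asymp e^{-2p/d}\sqrt{\frac{d^3}m}.$$
If $p=O(d)$, then $R_d=o_P(bHd/m)$. If $m\ge d^{2+\epsilon}$, then $R_d=o_P(\sigma)$, because $H\gamma^{3/2}/\sigma\asymp d^2/m$. In each case, Theorem 1 reduces the claim to whether the relevant displayed quantity tends to zero. For necessity, pass to a subsequence along which it has a positive or infinite limit. ∎
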